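\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\even}{\ensuremath{\Diamond}}
\newcommand{\odd}{\ensuremath{\square}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\fr}[1]{\mathsf{F}_{#1}}
\newcommand{\st}[1]{\mathsf{S}_{#1}}

\title{The V\"oge--Jurdzi\'nski Algorithm with All Switches:\\
dull, weak and solitaire games\\ and hardness with a single priority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak, dull and nested solitaire parity games admit very fast dedicated
algorithms. Gazda and Willemse analysed Zielonka's algorithm on these classes
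and suggested doing the same for strategy improvement. We carry this out for
the algorithm of V\"oge and Jurdzi\'nski with the all-switches rule. From a
suitable initial strategy, it takes $2^{\Omega(|V|)}$ iterations on dull games
whose priorities are distinct and all odd. The same bound holds on weak games
with a \emph{single} odd priority, for a suitable choice of the relevance order
by which the algorithm ranks vertices of equal priority. On both classes it is
PSPACE-complete to decide whether the run from a given initial strategy and
relevance order ever uses a given edge, or ends with it. Drawing the order
uniformly at random does not help: there are single-priority games, with fixed
initial strategies, that then take $2^{|V|^{\Omega(1)}}$ iterations with high
probability. In contrast, $\mc{O}(|V|^3|E|)$ iterations always suffice on nested
solitaire games and on games without odd cycles.
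\end{abstract}

\section{Introduction}

In a parity game, two players move a token through a finite graph whose
vertices carry priorities, and the parity of the highest priority that recurs
forever decides who wins. Solving these games is the algorithmic core of
$\mu$-calculus model checking and of reactive synthesis. Polynomial-time
algorithms have recently been reported, but the explicit exponents given
in~\cite{Exp26} exceed $150$, so the behaviour of the classical solvers still
matters. Two of these stand out: Zielonka's recursive algorithm~\cite{Zie98},
and strategy improvement in the discrete form of V\"oge and
Jurdzi\'nski~\cite{VJ00}. The latter is usually run with the
\emph{all-switches} rule, which tends to need very few iterations even on large
games~\cite{Fea17}.

Games that come from applications are often \emph{weak}, \emph{dull} or
\emph{nested solitaire}~\cite{BG04}. Gazda and Willemse~\cite{GW13} asked
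whether a general-purpose solver profits from such structure without being told
about it. They proved that Zielonka's algorithm is polynomial on weak games and
exponential on the other two classes, and that decomposing into strongly
connected components in every call makes it polynomial on all three. They ended
by proposing the same analysis for strategy improvement.

One might expect weak and dull games to be easy for strategy improvement.
Friedmann's exponential lower bound~\cite{Fri09,Fri11} hides good moves behind
even cycles, and it interleaves linearly many even and odd priorities. We show
that none of this is needed: the algorithm is already as hard as it can be on
games in which every play has the same winner. Our findings, all for the
valuation of~\cite{VJ00} and the all-switches rule, are the following.
\begin{itemize}
\item From a suitable initial strategy, the algorithm takes $2^{\Omega(|V|)}$
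iterations on dull games with distinct odd priorities. For a suitable relevance
order, it does so on weak games with a single odd priority
(Theorem~\ref{thm:exp}).
\item It takes $\mc{O}(|V|^3|E|)$ iterations, for every initial strategy and
relevance order, if each strongly connected component induces a solitaire game
or has no odd cycle (Theorem~\ref{thm:poly}). So a set of priorities guarantees
polynomially many iterations exactly when all its members are even.
\item Predicting the run from a given initial strategy and relevance order is
PSPACE-complete on both classes of the first item (Theorem~\ref{thm:pspace}).
\item The single-priority lower bound does not depend on an unlucky order. On
suitable games with a fixed initial strategy, a uniformly random relevance order
gives $2^{|V|^{\Omega(1)}}$ iterations with high probability
(Theorem~\ref{thm:random}).
\end{itemize}
On weak and on nested solitaire games, the worst case of strategy improvement is
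thus the opposite of that of Zielonka's algorithm.

Our constructions borrow from earlier ones. The two-vertex cycle that hides a
good move, and the deceleration lane that keeps this cycle open, are
Friedmann's ideas~\cite{Fri09,Fri11}. We drive both by the \emph{length}
component of the valuation, which makes a short odd cycle attractive to the even
player, and we build a counter around them in which every priority is a penalty.
PSPACE-completeness for unrestricted parity games is due to Fearnley and
Savani~\cite{FS18}. From them we take the plan of letting a counter clock two
copies of a circuit that read each other in turn. Our gates are different: they
store bits in ties and compute with arrival times, which also gives a short
proof of hardness in general. The closest results on restricted inputs that we
know of concern directed width measures~\cite{CGR14} and, for Markov decision
processes, random perturbations~\cite{CY23}. For games in which only one player
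has any choice, a polynomial bound goes back, to our knowledge, to
Jurdzi\'nski's thesis~\cite{Jur00}, and we claim no novelty for that case.

\paragraph{Outline.} Sections~\ref{sec:games} and~\ref{sec:algorithm} recall the
games and the algorithm. Section~\ref{sec:special} contains the lower and upper
bounds for special games. Section~\ref{sec:pspace} proves PSPACE-completeness,
Section~\ref{sec:random} treats random relevance orders, and
Section~\ref{sec:conclusions} concludes.

\section{Parity Games}
\label{sec:games}

\begin{definition}
A \emph{parity game} consists of a finite directed graph $(V,E)$ in which every
vertex has a successor, a partition of $V$ into the vertices of player \even{}
(even) and those of player \odd{} (odd), and a priority function
$\mc{P}\colon V\to\mathbb{N}$.
\end{definition}

The owner of the current vertex picks the next one. Player \even{} wins the
resulting infinite play if the highest priority occurring infinitely often is
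even, and \odd{} wins otherwise. All strategies in this paper are positional:
a strategy assigns a successor to each vertex of its player. If $\sigma(v)=u$,
we say that $v$ \emph{points to} $u$. A path is \emph{consistent} with $\sigma$
if it follows $\sigma$ at the vertices of that player. A vertex is called even
or odd after its priority, and a cycle after its highest priority.

\paragraph{Special games.} We use the classes of~\cite{BG04,GW13}.

\begin{definition}
A game is \emph{weak} if no edge leads to a higher priority, and \emph{dull} if
no even cycle meets an odd cycle. It is \emph{solitaire} if one of the players
owns only vertices with a single successor, and \emph{nested solitaire} if the
subgame induced by each strongly connected component (SCC) is solitaire.
\end{definition}

In a nested solitaire game, both players may have edges that leave an SCC. A
game whose priorities are all odd is dull, and a game with a single priority is
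weak.

\section{Strategy Improvement}
\label{sec:algorithm}

The algorithm of~\cite{VJ00} fixes a \emph{relevance order}: a total order on
$V$ in which vertices of higher priority are more relevant. If the priorities
are distinct, there is only one such order. The \emph{rank} of a vertex is its
position in this order, counting from $1$ for the least relevant vertex.

A strategy for each player and a start vertex determine a play that ends in a
cycle. Its \emph{profile} is $(w,P,e)$, where $w$ is the most relevant vertex of
the cycle, $P$ is the set of vertices more relevant than $w$ that the play
visits, and $e$ is the number of edges before the first visit to $w$. Profiles
are compared lexicographically, from the point of view of \even:
\begin{itemize}
\item $w'$ is better than $w\neq w'$ if the more relevant of the two is $w'$ and
even, or is $w$ and odd;
\item $P'$ is better than $P\ne P'$ if the most relevant vertex of their
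symmetric difference is even and in $P'$, or is odd and in $P$;
\item a larger $e$ is better if $w$ is odd, and a smaller $e$ is better if $w$
is even.
\end{itemize}
For a strategy $\sigma$ of \even, the \emph{value} $\val_\sigma(v)$ is the worst
profile that \odd{} can obtain from $v$ against $\sigma$. We write
$\lambda_\sigma(v)$ for its first component. We rely on two facts.

\begin{proposition}[V\"oge and Jurdzi\'nski~\cite{VJ00}]
\label{prop:vj}
Let $\sigma$ be a strategy of \even.
\begin{enumerate}
\item Player \odd{} has a \emph{best response} that obtains $\val_\sigma(v)$
from all vertices $v$ at once. At each vertex $v\neq\lambda_\sigma(v)$ of \odd,
it points to a successor of worst value.
\item If $\val_\sigma(\sigma'(v))$ is at least as good as
$\val_\sigma(\sigma(v))$ for all vertices $v$ of \even, then $\val_{\sigma'}(v)$
is at least as good as $\val_\sigma(v)$ for all $v\in V$.
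\end{enumerate}
\end{proposition}

\begin{algorithm}[ht]
\caption{Strategy improvement with the all-switches rule}
\label{alg:si}
\begin{algorithmic}[1]
\Function{Improve}{$G,\sigma$}
\Repeat
  \State $\val\gets\val_\sigma$
  \For{\textbf{each} vertex $v$ of \even}
    \If{some successor of $v$ has a strictly better $\val$ than $\sigma(v)$}
      \State $\sigma(v)\gets$ a successor of $v$ with the best $\val$
    \EndIf
  \EndFor
\Until{no vertex has switched}
\State \Return $\sigma$
\EndFunction
\end{algorithmic}
\end{algorithm}

The procedure is listed as Algorithm~\ref{alg:si}. An \emph{iteration} is one
pass through its outer loop. A vertex keeps its edge in case of a tie. Our
bounds hold however the choice among several best successors is made.

When all priorities are odd, values can take a simple form.

\begin{lemma}
\label{lem:cost}
Let all priorities be odd, and let $z$ be the most relevant vertex of a cycle
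$Z$ whose vertices have one successor each. Call a vertex \emph{heavy} if it is
more relevant than $z$, and \emph{light} otherwise. Suppose that
\begin{enumerate}
\item[(i)] \odd{} has a strategy such that every cycle consistent with it, other
than $Z$, contains a heavy vertex;
\item[(ii)] no cycle consistent with the initial strategy of \even{} contains a
heavy vertex.
\end{enumerate}
Then $\lambda_\sigma(v)=z$ for every vertex $v$ and every strategy $\sigma$ of
the run.
\end{lemma}

\begin{proof}
As a first component, a heavy vertex is worse than $z$ and any other light
vertex is better. By (i), $\lambda_\sigma(v)$ is never better than $z$. By (ii)
it is initially not worse, and by Proposition~\ref{prop:vj} it never becomes
worse.
\end{proof}

In this situation, give a heavy vertex of rank $i$ the \emph{weight} $2^i$, and
give light vertices weight $0$. If $v$ has value $(z,P,e)$, call the total
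weight of $P$ the \emph{cost} of $v$, and $e$ its \emph{length}. Then
\begin{center}
\emph{cheaper is better, and at equal cost, longer is better.}
\end{center}
The value of $v\neq z$ is obtained by adding the weight of $v$ to the cost, and
$1$ to the length, of one of its successors. This successor is $\sigma(v)$ if
\even{} owns $v$, and a worst one if \odd{} does.

\section{Solving Special Games}
\label{sec:special}

\subsection{Weak and Dull Games}
\label{sec:counter}

Let $n\ge2$, let $B\ge n$ be a parameter, and put $M=B+n$. Unless stated
otherwise, $B=n$. Table~\ref{tab:counter} defines the game $\mc{C}^n$. The owner
of a vertex with a single successor does not matter.

\begin{table}[ht]
\centering\small
\caption{The family $\mc{C}$. Here $h\in\{0,1\}$, $x_{n+1}=e_{n+1}=z$ and
$p^h_0=r_h$.}
\label{tab:counter}
\medskip
\begin{tabular}{l|c|l}
Vertex & Player & Successors\\\hline
$z$ & & $z$\\
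$d_j$ \quad($1\le j\le n$) & \even & $e_j$;\ \ $t_1,\dots,t_{n+1}$;\ \ $p^0_2,p^1_2$;\ \ $\ell_0,\dots,\ell_{B+j}$\\
$e_j$ \quad($1\le j\le n$) & \odd & $d_j$, $x_{j+1}$\\
$x_j$ \quad($2\le j\le n$) & \even & $e_j$, $c_j$\\
$c_j$ \quad($2\le j\le n$), heavy & & $x_{j+1}$\\
$t_j$ \quad($1\le j\le n+1$), heavy & & $e_j$\\
$r_0$ & \even & $f_0$;\ \ $t_2,\dots,t_{n+1}$\\
$r_1$ & \even & $f_1$, $t_1$\\
$f_h$, heavy & & $r_{1-h}$\\
$p^h_q$ \quad($1\le q\le 4M+1$) & & $p^h_{q-1}$\\
$\ell_0$ & \even & $p^0_{4M+1}$, $p^1_{4M+1}$\\
$\ell_q$ \quad($1\le q\le M$) & \even & $p^0_{4q}$, $p^1_{4q}$, $\ell'_q$\\
$\ell'_q$ \quad($1\le q\le M$) & & $\ell''_q$\\
$\ell''_q$ \quad($1\le q\le M$) & & $\ell_{q-1}$
\end{tabular}
\end{table}

The vertices marked heavy are more relevant than $z$, in the order
\[
z<f_0<f_1<t_1<t_2<c_2<t_3<c_3<\dots<t_n<c_n<t_{n+1}.
\]
All others are less relevant than $z$, in any order. We may give the vertices
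the priorities $1,3,5,\dots$ in order of relevance, or give them all the same
odd priority; the algorithm behaves identically. In formulas, the name of a
heavy vertex stands for its weight. All we use about these weights is that each
exceeds the sum of the smaller ones.

In the initial strategy, every $d_j$ points to $t_{n+1}$, every $x_j$ to $c_j$,
$r_0$ to $t_{n+1}$, $r_1$ to $f_1$, and every $\ell_q$ into the path $p^1$.

\begin{proposition}
\label{prop:size}
The game $\mc{C}^n$ has $5n+11M+7$ vertices, which is $27n+7$ for $B=n$. With
the above initial strategy, it satisfies the hypotheses of Lemma~\ref{lem:cost}.
\end{proposition}

\begin{proof}
The count is read off the table. If every $e_j$ points to $x_{j+1}$, the only
cycles are the loop at $z$ and $r_0f_0r_1f_1$. The only cycle consistent with
the initial strategy is the loop at $z$.
\end{proof}

The game implements a binary counter. The pair $d_j,e_j$ is \emph{gate} $j$. It
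is \emph{closed} if $d_j$ points to $e_j$, and \emph{open} otherwise. A closed
gate forces \odd{} on to $x_{j+1}$, so that \even{} can bypass the penalty
$c_j$. But while the gate is open, closing it appears to gain at most two units
of length. The \emph{lane} $\ell_0,\dots,\ell_M$ offers three units per
iteration, and it runs out first for the lowest open gate. When that gate
closes, the lower gates reopen, the other one of the two \emph{roots} $r_0,r_1$
becomes the cheaper one, and the lane restarts.

For $0\le b<2^n$, let $b_1,\dots,b_n$ be the binary digits of $b$, least
significant first, and put $b_{n+1}=1$. Let $k=k(b)$ be the least index with
$b_k=1$, and define
\[
X_j(b)=\sum_{j\le l\le n,\ b_l=0}c_l\quad(j\ge2),\qquad R(b)=t_k+X_{k+1}(b).
\]
Since $t_l$ exceeds the sum of all smaller weights,
\begin{align}
X_j(b)&<R(b) &&\text{for all } j\ge 2,\label{eq:one}\\
t_l+X_{l+1}(b)&>f_1+R(b) &&\text{if } l>k \text{ and } b_l=1.\label{eq:two}
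\end{align}
If $b<2^n-1$ and $i$ is the least index with $b_i=0$, then
\begin{equation}
\label{eq:three}
R(b+1)=t_i+X_{i+1}(b)<R(b),\qquad R(b+1)<X_{j+1}(b)\quad\text{for }1\le j<i.
\end{equation}
For $i=1$ this holds because $t_1+c_2+\dots+c_{k-1}<t_k$. For $i>1$ it holds
because $t_i<c_i$, $X_{j+1}(b)=c_i+X_{i+1}(b)$ and $R(b)=t_1+X_2(b)$.

Call $x_j$ \emph{correct} for $b$ if it points to $e_j$ when $b_j=1$, and to
$c_j$ when $b_j=0$.

\begin{definition}
Let $k=k(b)$ and $h=b_1$. A strategy \emph{starts round} $b$ if
\begin{enumerate}
\item[(S1)] $d_j$ points to $e_j$ if $b_j=1$, and to $t_k$ if $b_j=0$;
\item[(S2)] $x_j$ is correct for $b$ whenever $\max(k,2)\le j\le n$;
\item[(S3)] $r_h$ points to $t_k$;
\item[(S4)] no $\ell_q$ points into the path $p^h$.
\end{enumerate}
\end{definition}

The initial strategy starts round $0$.

\begin{lemma}
\label{lem:round}
Let $\sigma_1,\sigma_2,\dots$ be consecutive strategies of the run, where
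$\sigma_1$ starts round $b$, and let $h=b_1$.
\begin{enumerate}
\item If $b<2^n-1$ and $i$ is the least index with $b_i=0$, then
$\sigma_{B+i+5}$ starts round $b+1$, and $r_h$ is strictly cheaper than
$r_{1-h}$ under $\sigma_1,\dots,\sigma_{B+i+4}$.
\item If $b=2^n-1$, then $r_1$ is strictly cheaper than $r_0$ for the rest of
the run.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $k$, $X_j$ and $R$ for $k(b)$, $X_j(b)$ and $R(b)$. Call a strategy
\emph{regular} if it satisfies (S2) and (S3), gate $j$ is closed exactly when
$b_j=1$, and $d_j$ costs $R$ for every open gate $j$.

\emph{Regular strategies.} Under a regular strategy, the following hold.
\begin{enumerate}
\item[(a)] If gate $j$ is closed, $e_j$ costs $X_{j+1}$. For $j\ge\max(k,2)$,
$x_j$ costs $X_j$. Both $t_k$ and $r_h$ cost $R$.
\item[(b)] If gate $j$ is open, \odd{} can move from $e_j$ to $d_j$. So $e_j$
costs at least $R$, and if it costs exactly $R$, it is at most $2$ longer than
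the vertex to which $d_j$ points.
\item[(c)] Every $t_l$ with $l\neq k$ costs more than $f_1+R$. This follows from
(b) if $b_l=0$, and from~\eqref{eq:two} if $b_l=1$.
\item[(d)] Since $t_k$ is not a successor of $r_{1-h}$, the best successor of
$r_{1-h}$ is $f_{1-h}$, and $r_{1-h}$ costs more than $R$.
\end{enumerate}
Each vertex of the lane and of the paths $p^0,p^1$ has the cost of one of the
roots, and so costs at least $R$. By~\eqref{eq:one}, no closed gate opens and no
$x_j$ with $j\ge k$ switches. Nor does $r_h$ switch. Thus the next strategy is
regular provided that every open $d_j$ chooses a successor of cost $R$ other
than $e_j$. The strategy $\sigma_1$ is regular, and so for $b=2^n-1$, when no
gate is open, the second claim follows. Assume from now on that $b<2^n-1$. We
follow the lane and the open gates together, by induction on time, and find that
$\sigma_1,\dots,\sigma_{B+i+3}$ are all regular. The length $L$ of $r_h$ is the
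same under all of them.

\emph{The lane.} By (S4) and (d), every $\ell_q$ costs more than $R$ under
$\sigma_1$, so under $\sigma_2$ it points into $p^h$. Then $\ell_0$ has length
$L+4M+2$, and $\ell_q$ has length $L+4q+1$ for $q\geq 1$. Let $q\ge2$. As long
as $\ell_{q-1}$ points into $p^h$, the vertex $\ell'_q$ has length $L+4q-1$ and
is worse than $p^h_{4q}$. Once $\ell_{q-1}$ points to $\ell'_{q-1}$, it is
better; and $\ell'_1$ is better than $p^h_4$ at once. Hence under $\sigma_{2+q}$
exactly $\ell_1,\dots,\ell_q$ have switched to $\ell'_1,\dots,\ell'_q$. At that
time $\ell_{q'}$ has length $L+4M+2+3q'$ for $q'\le q$, and at most $L+4M+1$ for
$q'>q$.

\emph{The open gates.} Let gate $j$ be open. Under $\sigma_1$, the vertex $d_j$
points to $t_k$, of length $L-1$. By (b), its best successor is $p^h_2$, of
length $L+2$. Under $\sigma_2$, its best successor is $\ell_0$. Now let
$1\le q\le B+j$ and suppose that $d_j$ points to $\ell_{q-1}$ under
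$\sigma_{2+q}$. Then $\ell_q$ is $3$ longer than $\ell_{q-1}$, so by (b) it is
the best successor. Hence $d_j$ points to $\ell_q$ under $\sigma_{3+q}$ for
$0\le q\le B+j$. Every open gate has $j\ge i$, which gives the claimed
regularity.

\emph{The vertices $x_j$ with $j<k$.} Once $x_{j+1}$ costs $X_{j+1}$, the vertex
$c_j$ costs $X_j<R$, whereas $e_j$ costs at least $R$. By downward induction,
$x_j$ is correct from $\sigma_{k-j+1}$ on. So from $\sigma_n$ on, every $x_j$ is
correct and costs $X_j$.

\emph{Gate $i$ closes.} Under $\sigma_{B+i+3}$, the vertex $d_i$ points to
$\ell_{B+i}$, its best successor in the lane. Since $X_{i+1}<R$, player \odd{}
moves from $e_i$ to $d_i$. So $e_i$ is $2$ longer than $\ell_{B+i}$ at the same
cost, and $d_i$ switches to $e_i$. The other open gates move on to
$\ell_{B+i+1}$.

\emph{The next round starts.} Under $\sigma_{B+i+4}$, every $x_j$ still costs
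$X_j$. The root $r_h$, the lane and the remaining open $d_j$ still cost $R$. By
(d), $r_{1-h}$ points to $f_{1-h}$ and so costs more than $R$. The vertex $t_i$
now costs $R(b+1)<R$, while all other $t_l$ cost at least $R$. This has the
following effects.
\begin{itemize}
\item Every open $d_j$ switches to $t_i$. By~\eqref{eq:three}, so does every
$d_j$ with $j<i$.
\item The closed gates $j\ge i$ stay closed, because $X_{j+1}<R(b+1)$.
\item If $i\ge2$, then $x_i$ switches to $e_i$. No $x_j$ with $j>i$ switches.
\item The root $r_{1-h}$ has $t_i$ as a successor and switches to it.
\item No $\ell_q$ switches into $p^{1-h}$.
\end{itemize}
As $k(b+1)=i$ and the lowest digit of $b+1$ is $1-h$, the resulting strategy
starts round $b+1$.
\end{proof}

The run passes through all $2^n$ rounds, so Proposition~\ref{prop:size} gives
the lower bound.

\begin{theorem}
\label{thm:exp}
From a suitable initial strategy, Algorithm~\ref{alg:si} needs
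$\Omega(2^{|V|/27})$ iterations on a family of dull games with distinct odd
priorities. For a suitable relevance order, the same holds on a family of weak
games with a single odd priority.
\end{theorem}

Decomposing into SCCs beforehand does not remove the difficulty. Give $z$ to
\even, add a new heavy vertex of \even{} with edges to all old vertices, and add
an edge from $z$ to it. The game is now strongly connected. The new vertex is
always worse than $z$, so $z$ keeps its loop, and the run on the old vertices is
unchanged.

\subsection{Nested Solitaire Games and Games without Odd Cycles}

We now allow arbitrary priorities. A \emph{stretch} is a maximal sequence
$\sigma_0,\dots,\sigma_T$ of consecutive strategies of the run that have the
same function $\lambda$. Each $\lambda(v)$ can improve fewer than $|V|$ times,
so there are at most $|V|^2$ stretches. Fix one. Call $v$ \emph{settled} at time
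$t$ if $\val_{\sigma_t}(v)=\val_{\sigma_T}(v)$. A settled vertex remains settled
until time $T$.

Fix a vertex $w$ in the range of $\lambda$, and let $V_w=\lambda^{-1}(w)$. If
$u$ has rank $i$ and is more relevant than $w$, put $\pi(u)=|V|\,2^i$ if $u$ is
even and $\pi(u)=-|V|\,2^i$ if $u$ is odd. Put $\pi(u)=0$ for all other $u$. Let
$\eta=1$ if $w$ is odd and $\eta=-1$ if $w$ is even, and let
$\omega(u)=\pi(u)+\eta$. If $\val_{\sigma_t}(v)=(w,P,e)$, define
\[
y'_t(v)=\sum_{u\in P}\pi(u),\qquad y_t(v)=y'_t(v)+\eta e.
\]
On $V_w$, a better value means a larger $y_t$. Both $y_t(v)$ and $y'_t(v)$ are
nondecreasing in $t$, and both vanish at $w$. For $v\in V_w\setminus\{w\}$, with
$u$ ranging over the successors of $v$ in $V_w$, we have
\begin{align}
y_t(v)&=\omega(v)+\min\nolimits_u y_t(u) &&\text{if \odd{} owns $v$,}\label{eq:odd}\\
y_t(v)&=\omega(v)+y_t(\sigma_t(v)) &&\text{if \even{} owns $v$,}\label{eq:even}\\
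y_{t+1}(v)&\ge\omega(v)+y_t(u) &&\text{if \even{} owns $v$ and $t<T$.}\label{eq:step}
\end{align}
The last inequality holds because $\sigma_{t+1}(v)$ lies in $V_w$ and is a best
successor at time $t$. The same three relations hold with $y'$ and $\pi$ in
place of $y$ and $\omega$.

\begin{lemma}
\label{lem:scc}
Let $C$ be an SCC that induces a solitaire game or has no odd cycle, and let
$m_C$ be the number of edges that start in $C$. Suppose that all vertices
outside $C$ that are reachable from $C$ are settled at time $t_0$. Then all of
$C$ is settled by time $\min(T,\,t_0+\mc{O}(|C|\,m_C))$.
\end{lemma}

\begin{proof}
It suffices to treat $D=(C\cap V_w)\setminus\{w\}$ for each $w$. We consider
times $t\ge t_0$ only. An \emph{exit} is a vertex of $V_w\setminus D$ with a
predecessor in $D$. Exits have constant values.

By~\eqref{eq:odd} and~\eqref{eq:even}, for $v\in D$ the number $y_t(v)$ is the
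minimum, over the paths from $v$ through $D$ to an exit that are consistent with
$\sigma_t$, of the sum of $\omega$ over the part in $D$ plus the value $y$ of
the exit. So if no vertex of $D$ switches in some iteration, the values on $D$
do not change in it. Conversely, if these values do not change in some
iteration, no vertex of $D$ switches in the next. In either event $D$ is
settled. We distinguish three cases.

\emph{Case 1: each vertex of \even{} in $C$ has at most one successor in $C$.}
After one iteration, each vertex of \even{} in $D$ points to a successor that is
at least as good as all its successors outside $D$, and this remains so. Any
later switch goes to its only successor in $D$, so it switches at most once
more. Hence one of the first $|C|+2$ iterations has no switch in $D$.

\emph{Case 2: each vertex of \odd{} in $C$ has at most one successor in $C$.}
Call a vertex of \odd{} in $D$ \emph{capped} if the minimum in~\eqref{eq:odd} is
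attained at an exit. Its value cannot grow any further, so it stays capped. Time
therefore splits into at most $|C|+1$ intervals with a constant set of capped
vertices. Suppose that one of them, $[t_1,t_2]$, has $t_2>t_1+|C|$. From
$v\in D$, follow $\sigma_{t_2}$ and its best response until an exit or a capped
vertex is reached. The value of that last vertex is constant on the interval. A
vertex $j$ steps before it attains its value of time $t_2$ by time $t_1+j$. This
follows by induction on $j$: for \even{} by~\eqref{eq:step}, and for \odd{}
because the minimum in~\eqref{eq:odd} is attained at the only successor in $D$
throughout the interval. So the values on $D$ agree at times $t_1+|C|$ and
$t_1+|C|+1$. Thus $D$ is settled after $\mc{O}(|C|^2)$ iterations.

\emph{Case 3: $C$ has no odd cycle.} We follow the pattern of Dijkstra's
algorithm, which is known to extend to games with nonnegative
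weights~\cite{KGZ06}. Let $(\hat y,\hat\omega)$ be $(y,\omega)$ if $w$ is odd,
and $(y',\pi)$ if $w$ is even. Every cycle in $D$ has nonnegative
$\hat\omega$-weight. The weight is zero only if $w$ is even and all vertices of
the cycle are less relevant than $w$. Such a cycle is not consistent with
$\sigma_T$, since it would let \odd{} obtain a first component worse than $w$.

As there are no negative cycles, there is a potential $\psi$ on $D$ with
$\rho(v,u)=\hat\omega(v)+\psi(u)-\psi(v)\ge0$ for all edges $(v,u)$ inside $D$.
Put $\bar y_t=\hat y_t-\psi$ and $U_t=\{v\in D\mid\hat y_t(v)<\hat y_T(v)\}$.
While $U_t\ne\emptyset$, let $\mu_t$ be the minimum of $\bar y_t$ on $U_t$, and
let $Z_t$ be the set of vertices of $U_t$ that attain it. The sequence $\mu_t$
is nondecreasing, and $Z_t$ can only shrink while $\mu_t$ is constant.

The number $\mu_t$ takes at most $m_C$ values. To see this, follow $\sigma_t$
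and its best response from a vertex of $Z_t$, and let $(a,u)$ be the first edge
that leaves $U_t$. Up to $a$, the function $\bar y_t$ does not increase, so
$a\in Z_t$. Hence $\mu_t=\hat\omega(a)+\hat y_T(u)-\psi(a)$, which depends only
on the edge.

Next, in every iteration $\hat y$ increases at some vertex of $Z_t$. Suppose
not, and let $a\in Z_t$. Let $u=\sigma_T(a)$ if \even{} owns $a$, and let $u$ be
the best response at time $t$ otherwise. By~\eqref{eq:odd}--\eqref{eq:step},
\[
\hat\omega(a)+\hat y_t(u)\ \le\ \hat y_t(a)\ <\ \hat y_T(a)\ \le\ \hat\omega(a)+\hat y_T(u).
\]
So $u\in U_t$ and $\rho(a,u)+\bar y_t(u)\le\mu_t$, which forces $u\in Z_t$ and
$\rho(a,u)=0$. Repeating this yields a cycle of weight zero that is consistent
with $\sigma_T$, a contradiction.

Thus $U_t$ is empty after $|C|\,m_C$ iterations. For odd $w$ we are done. For
even $w$, only the lengths remain. Call an edge $(v,u)$ with $v\in D$ and
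$u\in V_w$ \emph{tight} if it is consistent with $\sigma_T$ and
$y'_T(v)=\pi(v)+y'_T(u)$. Tight edges form no cycle in $D$, as it would have
weight zero. From now on, the best response uses only tight edges at vertices of
$D$. So a vertex of \odd{} is settled as soon as its tight successors are, and
by~\eqref{eq:step} a vertex $v$ of \even{} is settled at most one iteration
after $\sigma_T(v)$. Hence $|C|$ further iterations settle $D$.
\end{proof}

\begin{theorem}
\label{thm:poly}
If every SCC of a game induces a solitaire game or has no odd cycle, then
Algorithm~\ref{alg:si} stops after $\mc{O}(|V|^3|E|)$ iterations, for every
relevance order and every initial strategy.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:scc} to the SCCs from the bottom up. After
$\mc{O}(|V||E|)$ iterations of a stretch, all vertices are settled. If the
stretch lasts one more iteration, no value changes in it, and then no vertex
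switches any more. So each of the at most $|V|^2$ stretches has length
$\mc{O}(|V||E|)$.
\end{proof}

Together with Theorem~\ref{thm:exp}, this classifies all sets of priorities.

\begin{corollary}
Let $Q\subseteq\mathbb{N}$. The number of iterations of Algorithm~\ref{alg:si}
on games with priorities in $Q$ is polynomially bounded, over all relevance
orders and initial strategies, if and only if $Q$ contains no odd number.
\end{corollary}

\section{Predicting the Run is PSPACE-complete}
\label{sec:pspace}

The roots of $\mc{C}^n$ take turns in being the cheaper one, $2^n$ turns in all.
We use them as a clock. A \emph{network} is a nonempty finite set $A$ of nodes,
in which each node $a$ has two inputs $a',a''\in A$, possibly equal. It defines
a map $\Phi$ on $\{0,1\}^A$ by $\Phi(\xi)_a=\neg(\xi_{a'}\wedge\xi_{a''})$. Fix
any node $a_0$, and add the light vertices of Table~\ref{tab:network} to
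$\mc{C}^n$. No edge leads from $\mc{C}^n$ to the new vertices, so the run on
$\mc{C}^n$ is unaffected.

\begin{table}[ht]
\centering\small
\caption{The vertices for a network, where $a\in A$ and $h\in\{0,1\}$.}
\label{tab:network}
\medskip
\begin{tabular}{c|c|l}
Vertex & Player & Successors\\\hline
$m^h_a$ & \even & $u^h_a$, $v^h_a$\\
$u^h_a$ & \even & $p^h_9$, $o^h$\\
$v^h_a$ & \even & $g^h$, $o^h_a$\\
$o^h_a$ & \odd & $p^{1-h}_2$, $m^{1-h}_{a'}$, $m^{1-h}_{a''}$\\
$o^h$ & \odd & $p^{1-h}_2$, $v^{1-h}_{a_0}$\\
$g^h$ & \odd & $p^h_8$, $w^h$\\
$w^h$ & \even & $p^h_8$, $r_{1-h}$
\end{tabular}
\end{table}

The vertex $m^h_a$ stores a bit, which survives because its two successors tie.
When the other root becomes the cheaper one, the lower cost reaches stored ones
an iteration before it reaches stored zeros. The vertices of \odd{} turn these
arrival times into conjunctions.

\begin{definition}
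Under a strategy, \emph{side $h$ holds} $\xi\in\{0,1\}^A$ if, for all $a\in A$:
\begin{itemize}
\item $u^h_a$ points to $o^h$, $v^h_a$ to $o^h_a$, and $w^h$ to $r_{1-h}$;
\item $m^h_a$ points to $u^h_a$ if $\xi_a=1$, and to $v^h_a$ if $\xi_a=0$;
\item $u^{1-h}_a$ points to $p^{1-h}_9$, $v^{1-h}_a$ to $g^{1-h}$, $w^{1-h}$ to
$p^{1-h}_8$, and $m^{1-h}_a$ to $u^{1-h}_a$.
\end{itemize}
\end{definition}

We extend the initial strategy so that side $0$ holds a given vector $\xi^0$.
Lemma~\ref{lem:cost} still applies. For (i), let the new vertices of \odd{}
point into $p^0$ and $p^1$. For (ii), note that the new vertices are light.

\begin{lemma}
\label{lem:nand}
Suppose that side $h$ holds $\xi$ under $\sigma_1$, and that $r_h$ is strictly
cheaper than $r_{1-h}$ under $\sigma_1,\dots,\sigma_s$, where $s\ge3$. Then side
$1-h$ holds $\Phi(\xi)$ under $\sigma_4,\dots,\sigma_{s+1}$.
\end{lemma}

\begin{proof}
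Write $\fr{j}$ (fresh) for the current value of $r_h$ with $j$ added to its
length, and $\st{j}$ (stale) for that of $r_{1-h}$ with $j$ added to its length.
Every new vertex has a value of one of these forms. Every fresh value is better
than every stale one, and within each kind a larger index is better.

Some values are the same at all times $1,\dots,s$. Every path from a vertex
$m^{1-h}_a$ or $v^{1-h}_a$ to a root has at least three edges. So the worst
successor of $o^h$ and of each $o^h_a$ is $p^{1-h}_2$, and these vertices have
value $\st3$. The vertex $w^{1-h}$ has value $\st9$ or is fresh, so $g^{1-h}$
has value $\st9$. We now list the other values and all switches.

\emph{Time 1.} On side $h$, the vertices $u_a$ and $v_a$ have value $\st4$,
$m_a$ has $\st5$, $w$ has $\st1$, and $g$ has $\st2$. Hence $u_a$ switches to
$p_9$ and $w$ to $p_8$, while $v_a$ and $m_a$ stay. On side $1-h$, the vertex
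$o_a$ has $\st6$ and $o$ has $\st5$. Both are worse than the present successors
of $u_a$ and $v_a$, which have $\st9$. So $u_a$ and $v_a$ stay and tie at
$\st{10}$. Only $w$ switches, to $r_h$.

\emph{Time 2.} On side $h$, the vertex $u_a$ has $\fr{10}$, $w$ and $g$ have
$\fr9$, and $v_a$ has $\st4$. So $m_a$ has $\fr{11}$ if $\xi_a=1$, and $\st5$
otherwise. Now $v_a$ switches to $g$, and every $m_a$ that points to $v_a$
switches to $u_a$. On side $1-h$, the vertex $o$ still has $\st5$. The vertex
$o_a$ has $\fr3$ if $\xi_{a'}=\xi_{a''}=1$, and $\st6$ otherwise. So $v_a$
switches to $o_a$ exactly if $\Phi(\xi)_a=0$.

\emph{Time 3.} On side $h$, the vertices $u_a$ and $v_a$ tie at $\fr{10}$, and
nothing switches. On side $1-h$, the vertices $o$ and $o_a$ all have $\fr3$. The
vertex $u_a$ is stale, and $v_a$ is fresh exactly if $\Phi(\xi)_a=0$. So $m_a$
switches to $v_a$ exactly in that case. Every $u_a$ switches to $o$, and the
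remaining $v_a$ switch to $o_a$.

\emph{Times $4,\dots,s$.} Side $1-h$ holds $\Phi(\xi)$. Its vertices $u_a$ and
$v_a$ tie at $\fr4$, and no vertex on either side has a strictly better
successor.
\end{proof}

\begin{theorem}
\label{thm:pspace}
Given a game, a relevance order, an initial strategy and an edge, it is
PSPACE-complete to decide whether the edge belongs to some strategy in the run
of Algorithm~\ref{alg:si}, and also whether it belongs to the strategy that is
returned. Both statements hold for games with a single odd priority and for
games with distinct odd priorities, under any fixed polynomial-time rule for
choosing among best successors.
\end{theorem}

\begin{proof}
The run can be simulated in polynomial space. For hardness, take a deterministic
polynomial-space machine and an input on which it halts within $2^s$ steps,
where $s$ is polynomial. Let halting configurations be their own successors, and
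let the initial configuration be non-halting. Encode configurations so that each
bit is stored together with its complement, and so that one distinguished bit is
$0$ exactly in accepting configurations. The successor function is then computed
by a layered circuit of polynomial size with binary AND, binary OR and identity
gates. Each such gate can be replaced by two layers of NAND gates. Let $D$ be
the resulting number of layers.

Form a network by letting the first layer read the last one, and let $a$ be the
distinguished bit in the last layer. In $\xi^0$, the last layer contains the
initial configuration, and the other layers contain the values that the circuit
computes on it. By induction, the last layer of $\xi^t=\Phi^t(\xi^0)$ contains
the configuration after $\lceil t/D\rceil$ steps. Choose $n\ge2$ of polynomial
size with $2^n\ge D2^s$. If the machine rejects, then $\xi^t_a=1$ for all $t$.
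If it accepts, then $\xi^{2^n}_a=0$.

Attach this network to $\mc{C}^n$. By Lemmas~\ref{lem:round} and~\ref{lem:nand},
side $b\bmod2$ holds $\xi^b$ at the start of round $b$, and side $0$ holds
$\xi^{2^n}$ at the end of the run. The proof of Lemma~\ref{lem:nand} shows that
$m^0_a$ switches to $v^0_a$ only when it is to store a zero. So the edge
$(m^0_a,v^0_a)$ belongs to the final strategy if the machine accepts, and to no
strategy of the run if it rejects.
\end{proof}

\section{A Lower Bound for Random Relevance Orders}
\label{sec:random}

With a single priority the algorithm is free to choose the relevance order, and
one could hope to escape Theorem~\ref{thm:exp} by choosing it at random. We show
that the graph itself can impose the order that the counter needs. The tool is
Valiant's amplification~\cite{Val84}. The map $\varphi(p)=1-(1-p^2)^2$ is
increasing on $[0,1]$. Its fixed points there are $0$, $\gamma=(\sqrt5-1)/2$ and
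$1$, with $\varphi'(\gamma)>1$ and $\varphi'(0)=\varphi'(1)=0$. Hence, for
$0<\delta<1/4$, there is $D=\mc{O}(\log(1/\delta))$ such that
\begin{equation}
\label{eq:valiant}
\varphi^D(\gamma-\delta)\le\delta\qquad\text{and}\qquad\varphi^D(\gamma+\delta)\ge1-\delta .
\end{equation}

Take $\delta=n^{-3}$ and such a $D$. We obtain the game $\mc{R}^n$ from
$\mc{C}^n$, with $B=n+D$, as follows. All vertices have priority $1$.
\begin{itemize}
\item Replace $z$ by a cycle $Z$ of $K$ vertices with one successor each. All
edges to $z$ now enter $Z$ at one fixed vertex.
\item For $1\le j\le2n+2$, replace the $j$-th heavy vertex, in increasing order
of relevance, by a \emph{gadget}. This is a complete binary tree with $2D$
levels of branching vertices, owned alternately by \even{} and \odd, starting
with \even. Each leaf is a separate path of $j\Lambda$ vertices, and all these
paths lead to the successor of the replaced vertex.
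\end{itemize}
Let $S$ be the number of vertices outside $Z$ and outside the leaf paths. It is
polynomial in $n$ and does not depend on $K$ or $\Lambda$. Put $K=nS$ and
$\Lambda=nSK$. Then $\mc{R}^n$ has polynomially many vertices, and at most $2S$
leaf paths. The initial strategy is that of $\mc{C}^n$, extended by taking the
left child at every tree vertex of \even.

A uniformly random relevance order is obtained by giving the vertices
independent uniform labels in $[0,1]$. Let $z$ now denote the most relevant
vertex of $Z$. The \emph{level} of a leaf path is its largest label. The level
of a tree vertex is the smaller of the levels of its children if \even{} owns
it, and the larger if \odd{} does. The level of a gadget is that of its root.

\begin{lemma}
\label{lem:good}
With probability $1-\mc{O}(1/n)$, all of the following hold:
\begin{enumerate}
\item the $S$ vertices outside $Z$ and the leaf paths are less relevant than
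$z$;
\item every leaf path contains a vertex more relevant than $z$;
\item the level of the $j$-th gadget increases with $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement fails with probability $S/(S+K)\le1/n$, and the second with
probability at most $2SK/\Lambda=2/n$. The $j$-th gadget has level at most
$\theta$ with probability $\varphi^D(\theta^{j\Lambda})$. By~\eqref{eq:valiant},
except with probability $2\delta$, its level lies in the interval from
$(\gamma-\delta)^{1/(j\Lambda)}$ to $(\gamma+\delta)^{1/(j\Lambda)}$. These
intervals are disjoint and increasing in $j$ provided that
\[
\frac{j+1}{j}>\frac{\ln(\gamma-\delta)}{\ln(\gamma+\delta)}=1+\mc{O}(\delta).
\]
For large $n$ this holds for all $j\le2n+2$. A union bound over the gadgets
completes the proof.
\end{proof}

\begin{theorem}
\label{thm:random}
On the single-priority game $\mc{R}^n$, with its fixed initial strategy and a
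uniformly random relevance order, Algorithm~\ref{alg:si} needs at least
$2^n=2^{|V|^{\Omega(1)}}$ iterations with probability $1-\mc{O}(1/n)$.
\end{theorem}

\begin{proof}
Assume the three statements of Lemma~\ref{lem:good}. Every path through a gadget
contains a heavy vertex, so Lemma~\ref{lem:cost} applies as in
Proposition~\ref{prop:size}. All paths through a gadget have the same length and
lead to the same vertex. So, seen from outside, a gadget acts as a vertex of
positive weight that adds a fixed amount to the length. This amount plays no
part in the proof of Lemma~\ref{lem:round}, where lengths are measured relative
to that of $r_h$.

Inside a gadget, two children compare as the costs of the leaf paths to which
they lead. These paths are disjoint, so they compare as their levels do. By
induction on the height, all choices in the trees are final after $D$
iterations. From then on, the weight of a gadget is the cost of a leaf path
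whose level is that of the gadget. As the levels increase with $j$ and the paths
are disjoint, each of these weights exceeds the sum of the smaller ones. So
Lemma~\ref{lem:round} applies to every round that starts after $D$ iterations.

It remains to check round $0$, in which the weights may still change. Here
$k=n+1$, no gate is closed, and (S2) is vacuous. Let $R$ denote the current cost
of $t_{n+1}$. For any positive weights, every other $t_l$ and the root $r_1$
cost more than $R$ under a regular strategy. This is all that is needed to keep
$r_0$ pointing to $t_{n+1}$ and to make the lane and the open gates move as
before. Once the weights are final, $r_1$ points to $f_1$ after one iteration,
and all $x_j$ are correct after at most $n$ iterations. Since $B=n+D$, this
happens before gate $1$ is due to close. The round therefore ends as in
Lemma~\ref{lem:round}, and the run passes through all $2^n$ rounds.
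\end{proof}

Equivalently, almost every assignment of the priorities $1,3,\dots,2|V|-1$ to
the vertices of $\mc{R}^n$ gives a dull game that is hard from this initial
strategy.

\section{Conclusions}
\label{sec:conclusions}

We have answered the question of Gazda and Willemse for the
V\"oge--Jurdzi\'nski algorithm with the all-switches rule. The algorithm is
polynomial on nested solitaire games and on games without odd cycles. On dull
and weak games, its worst case over initial strategies and relevance orders is
exponential, and its run is PSPACE-complete to predict. One odd priority is
enough for this, and a bound of $2^{|V|^{\Omega(1)}}$ survives a random choice
of the relevance order.

The hard games are solved by a single attractor computation in Zielonka's
algorithm, and any solver that first tests for dullness is unaffected by them.
Their difficulty lies entirely in the optimisation problem that the valuation
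imposes. Valuations that count priorities rather than individual vertices, such
as that of~\cite{BSV03}, have polynomially many values when the number of
priorities is fixed, so the single-priority results cannot extend to them. We
have not considered other switching rules, and we do not know whether the bound
of Theorem~\ref{thm:poly} is tight.

\end{document}
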